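# A short proof of the adaptive wavelet rate for a regression function and its derivatives in an errors-in-variables model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the estimation of a bounded periodic function $f$ and its derivatives from copies of $(Y,X)$, where $Y=f(Z)+\xi$ and $X=Z+W$. Here $X$, $W$ and $\xi$ are independent, $X$ is uniform, $W$ has a known ordinary smooth density, and $\xi$ is centered with finite variance. We give a short, self-contained proof of Chesneau's bound on the mean integrated squared error of his hard thresholding estimator over Besov balls. One elementary inequality replaces the truncation bias estimate, the fourth moment bound and the concentration inequality. The estimator is unchanged, and the conditions on the threshold constant and the Besov parameters are weaker.

## 1 Introduction

The data are $n\ge2$ pairs $(Y_v,X_v)$ satisfying
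$$
Y_v=f(Z_v)+\xi_v,\qquad X_v=Z_v+W_v,\qquad v\in\{1,\dots,n\}. \tag{1.1}
$$
All the variables $X_v$, $W_v$, $\xi_v$ are mutually independent. Each $X_v$ is uniform on $[0,1]$, and each $W_v$ has a known density $g$ on $[0,1]$. The $\xi_v$ are identically distributed, with $\mathbb E(\xi_1)=0$ and $\mathbb E(\xi_1^2)<\infty$. The target is $f^{(d)}$, for a fixed integer $d\ge0$.

Chesneau [4] built an estimator of $f^{(d)}$ from the Fourier inversion of [10] and the truncation of observations of [6]. His main result [4, Theorem 5.2] bounds its mean integrated squared error (MISE) by $C(\ln n/n)^{2s/(2s+2\delta+2d+1)}$. Here $\delta$ is the decay exponent in (2.2), and $f^{(d)}$ lies in a Besov ball $B^s_{p,r}(M)$, with $s>(2\delta+2d+1)/p$ when $p<2$. The proof separates the bias of each truncated coefficient from its fluctuation. It bounds a fourth moment by Rosenthal's inequality and a deviation probability by Bernstein's inequality. These bounds are then joined by Cauchy–Schwarz within a four-term decomposition of the risk. For general theorems on thresholding rules, see e.g. [3, 6, 12].

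Our proof replaces these steps by the inequality
$$
\exp\big(u\mathbf 1_{\{|u|\le1\}}\big)\le1+u+u^2,\qquad u\in\mathbb R. \tag{1.2}
$$
The truncation appears only on the left. Taking expectations therefore gives an exponential moment centered at the true coefficient, with no bias left to estimate. This one moment controls both the probability and the size of large errors.

The ingredients have earlier sources. Bounding the exponential of a truncation by a quadratic is the device of Catoni [2] and Audibert and Catoni [1], who design soft truncations for this purpose. Exponential moments of truncated sums go back at least to [9]. Our pointwise bound on thresholding is a variant of one in [6]; see also [5]. The comparison with $\min(\beta^2,\lambda^2)$ and its summation over a Besov ball follow [7, 8]. Proposition 6.1 is a computation from [4], which we prove again. Our contribution is to apply (1.2) to the existing estimator and to pass directly from the exponential moment to the risk. The only outside result needed, beyond textbook facts, is the existence of the Meyer basis.

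Sections 2 and 3 fix the assumptions and the basis, and Section 4 recalls the estimator. The theorem is stated in Section 5 and proved in Section 6.

## 2 Assumptions and notations

Write $L^2_{per}([0,1])$ for the space of $1$-periodic functions that are square-integrable over a period, and put
$$
\mathcal F(h)(\ell)=\int_0^1h(x)e^{-2i\pi\ell x}\,dx,\qquad\ell\in\mathbb Z.
$$
We keep the assumptions of [4]. The function $f$ is $1$-periodic, and both $f^{(d)}$ and the periodic extension of $g$ lie in $L^2_{per}([0,1])$. In particular, $\mathcal F(f^{(d)})(\ell)=(2i\pi\ell)^d\mathcal F(f)(\ell)$. For a known $C_*>0$,
$$
\sup_{x}|f(x)|\le C_*. \tag{2.1}
$$
Of the two-sided ordinary smoothness condition in [4], we need only the lower bound: for some $c_g>0$ and $\delta>1$,
$$
|\mathcal F(g)(\ell)|\ge c_g(1+\ell^2)^{-\delta/2},\qquad\ell\in\mathbb Z. \tag{2.2}
$$
Throughout, we set
$$
\nu=\delta+d,\qquad a=2\delta+2d+1.
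$$

## 3 Wavelets and Besov balls

### 3.1 Periodized Meyer wavelets

Let $\phi$ and $\psi$ be real Meyer father and mother wavelets [11]. For $j\ge0$ and $0\le k<2^j$, let $\phi_{j,k}$ and $\psi_{j,k}$ be the $1$-periodizations of $2^{j/2}\phi(2^jx-k)$ and $2^{j/2}\psi(2^jx-k)$. For a suitable integer $j_*\ge0$, the functions $\phi_{j_*,k}$ and $\psi_{j,k}$, $j\ge j_*$, form an orthonormal basis $\mathcal B$ of $L^2_{per}([0,1])$. Sums over $k$ at level $j$ always run over $0\le k<2^j$.

The Fourier transforms of $\phi$ and $\psi$ vanish outside $[-8\pi/3,8\pi/3]$. Consequently, if $h\in\mathcal B$ has level $j$, then
$$
\mathcal F(h)(\ell)=0\quad\text{whenever}\quad|\ell|>L_j:=(8\pi/3)2^j. \tag{3.1}
$$
The coefficients to be estimated are
$$
\alpha_{j_*,k}=\int_0^1f^{(d)}(x)\phi_{j_*,k}(x)\,dx,\qquad\beta_{j,k}=\int_0^1f^{(d)}(x)\psi_{j,k}(x)\,dx.
$$

### 3.2 Besov balls

Let $M,s>0$ and $p,r\in[1,\infty]$. We measure the radius in the wavelet norm. Thus $f^{(d)}\in B^s_{p,r}(M)$ means that the sequence
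$$
\big(2^{j(s+1/2-1/p)}\|\beta_{j,\cdot}\|_{\ell^p}\big)_{j\ge j_*-1}
$$
has $\ell^r$ norm at most $M$, where $\beta_{j_*-1,\cdot}$ stands for $\alpha_{j_*,\cdot}$.

Every term of this sequence is then at most $M$. Put $q=\min(p,2)$. Since power means increase with the exponent, we have, for $j\ge j_*$,
$$
2^{-j}\sum_k|\beta_{j,k}|^q\le M^q2^{-jq(s+1/2)}. \tag{3.2}
$$
This is the only property of the ball that we use.

## 4 Estimators

**Wavelet coefficient estimators.** For $h\in\mathcal B$, define
$$
K_h(x)=\sum_{\ell\in\mathbb Z}(2i\pi\ell)^d\,\frac{\overline{\mathcal F(h)(\ell)}}{\mathcal F(g)(\ell)}\,e^{-2i\pi\ell x}.
$$
The sum is finite by (3.1). It is real because the terms with indices $\ell$ and $-\ell$ are conjugate. The tuning constants of [4] are
$$
C_{**}=2^\delta(2\pi)^{2d}c_g^{-2}(8\pi/3)^{2\nu},\qquad\theta=\sqrt{C_{**}\big(C_*^2+\mathbb E(\xi_1^2)\big)},
$$
$$
\eta_j=\theta2^{\nu j}\sqrt{\frac n{\ln n}},\qquad\lambda_j=\theta2^{\nu j}\sqrt{\frac{\ln n}n}. \tag{4.1}
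$$
Writing $G_v=Y_vK_{\psi_{j,k}}(X_v)$, put
$$
\widehat\alpha_{j_*,k}=\frac1n\sum_{v=1}^nY_vK_{\phi_{j_*,k}}(X_v),\qquad
\widehat\beta_{j,k}=\frac1n\sum_{v=1}^nG_v\mathbf 1_{\{|G_v|\le\eta_j\}}.
$$

**Hard thresholding estimator.** Let $j_1$ be the largest integer such that $2^{aj_1}\le n$. Given a constant $\kappa$, set $\widetilde\beta_{j,k}=\widehat\beta_{j,k}\mathbf 1_{\{|\widehat\beta_{j,k}|\ge\kappa\lambda_j\}}$ and
$$
\widehat f^H_d=\sum_k\widehat\alpha_{j_*,k}\phi_{j_*,k}+\sum_{j=j_*}^{j_1}\sum_k\widetilde\beta_{j,k}\psi_{j,k}, \tag{4.2}
$$
where an empty sum is zero. This is the estimator of [4]. It does not depend on $s$, $p$, $r$ or $M$.

## 5 Results

**Theorem 5.1.** *In the model (1.1), let the assumptions of Section 2 hold, and define $\widehat f^H_d$ by (4.2) with $\kappa>2$. Assume that $f^{(d)}\in B^s_{p,r}(M)$, where $r\ge1$ and either*

- *$p\ge2$ and $s>0$, or*
- *$1\le p<2$, $s\ge1/p$ and $s>(2\delta+2d+1)(1/p-1/2)$.*

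*Then, for every $n\ge2$,*
$$
\mathbb E\int_0^1\big(\widehat f^H_d(x)-f^{(d)}(x)\big)^2dx\le C\left(\frac{\ln n}n\right)^{2s/(2s+2\delta+2d+1)},
$$
*where $C$ depends only on $s,p,M,\delta,d,\theta,\kappa$ and $j_*$.*

This contains [4, Theorem 5.2]. That theorem requires $\kappa\ge8/3+2+2\sqrt{16/9+4}\approx9.47$. For $p<2$ it also requires $s>(2\delta+2d+1)/p$, which implies both of our conditions on $s$.

**Conclusion and perspectives.** The model enters the proof only through the two moments in Proposition 6.1. The argument therefore applies to other problems in which each coefficient at level $j$ is the expectation of observable i.i.d. variables with second moment at most $\theta^22^{2\nu j}$. We do not claim that the condition $\kappa>2$ is optimal.

## 6 Proofs

The letter $C$ denotes constants, possibly different at each occurrence, that depend only on the parameters listed in Theorem 5.1.

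### 6.1 Auxiliary results

**Proposition 6.1.** *If $h\in\mathcal B$ has level $j$, then*
$$
\mathbb E\big(Y_1K_h(X_1)\big)=\int_0^1f^{(d)}(x)h(x)\,dx,\qquad\mathbb E\big(Y_1^2K_h(X_1)^2\big)\le\theta^22^{2\nu j}.
$$

**Proof of Proposition 6.1.** By independence, $\mathbb E(\xi_1)=0$ and periodicity,
$$
\mathbb E\big(Y_1e^{-2i\pi\ell X_1}\big)=\int_0^1g(w)\int_0^1f(x-w)e^{-2i\pi\ell x}\,dx\,dw=\mathcal F(f)(\ell)\mathcal F(g)(\ell).
$$
Thus $\mathbb E(Y_1K_h(X_1))=\sum_\ell\mathcal F(f^{(d)})(\ell)\overline{\mathcal F(h)(\ell)}$, and Parseval's identity gives the first claim.

For the second, (2.1) gives $\mathbb E(Y_1^2\mid X_1)\le C_*^2+\mathbb E(\xi_1^2)$. Since $X_1$ is uniform and $h$ has norm one, Parseval's identity, (2.2) and (3.1) give
$$
\mathbb E\big(K_h(X_1)^2\big)=\sum_{|\ell|\le L_j}\frac{(2\pi\ell)^{2d}|\mathcal F(h)(\ell)|^2}{|\mathcal F(g)(\ell)|^2}\le\frac{(2\pi L_j)^{2d}(2L_j^2)^\delta}{c_g^2}=C_{**}2^{2\nu j}.
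$$
The product of these two bounds is $\theta^22^{2\nu j}$. $\square$

**Proposition 6.2.** *If $\kappa>2$, then for all $j\ge j_*$ and $0\le k<2^j$,*
$$
\mathbb E\big((\widetilde\beta_{j,k}-\beta_{j,k})^2\big)\le C\Big(\min(\beta_{j,k}^2,\lambda_j^2)+\frac{\lambda_j^2}n\Big).
$$

**Proof of Proposition 6.2.** We first check (1.2). If $|u|\le1$, the exponential series gives $e^u\le1+u+(e-2)u^2$. If $|u|>1$, the left side of (1.2) equals $1$, and $u+u^2\ge0$.

Drop the indices $j,k$. By independence, (1.2) with $u=\pm G_v/\eta$, and Proposition 6.1,
$$
\mathbb E\big(e^{\pm n\widehat\beta/\eta}\big)\le\Big(1\pm\frac\beta\eta+\frac{\ln n}n\Big)^n\le n\,e^{\pm n\beta/\eta}.
$$
Put $D=|\widehat\beta-\beta|/\lambda$, and note that $n/\eta=(\ln n)/\lambda$ by (4.1). Dividing by $e^{\pm n\beta/\eta}$ and adding the two inequalities yields
$$
\mathbb E(n^D)\le2n. \tag{6.1}
$$

Thresholding moves $\widehat\beta$ by at most $\kappa\lambda$, so $|\widetilde\beta-\beta|\le(\kappa+D)\lambda$. We distinguish two cases.

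- If $D>2$, then $(\kappa+D)^2\le C2^{D-2}\le Cn^{D-2}$.
- If $D\le2$, then $|\widetilde\beta-\beta|\le(\kappa+2)\lambda$. This error is also at most $C|\beta|$. Indeed, either $\widetilde\beta=0$, or $|\beta|\ge|\widehat\beta|-2\lambda\ge(\kappa-2)\lambda$.

In both cases,
$$
(\widetilde\beta-\beta)^2\le C\big(\min(\beta^2,\lambda^2)+\lambda^2n^{D-2}\big).
$$
Take expectations and apply (6.1). $\square$

### 6.2 Proof of the main result

**Proof of Theorem 5.1.** Set $\widetilde\beta_{j,k}=0$ for $j>j_1$. With $q=\min(p,2)$, define
$$
R_j=\sum_k\mathbb E\big((\widetilde\beta_{j,k}-\beta_{j,k})^2\big),\qquad A_j=2^j\lambda_j^2,\qquad B_j=\lambda_j^{2-q}\sum_k|\beta_{j,k}|^q.
$$
We claim that, for every $j\ge j_*$,
$$
R_j\le C\min(A_j,B_j)+C\frac{A_j}n\mathbf 1_{\{j\le j_1\}}. \tag{6.2}
$$
Since $\min(\beta^2,\lambda^2)\le\lambda^{2-q}|\beta|^q$, we have
$$
\sum_k\min(\beta_{j,k}^2,\lambda_j^2)\le\min(A_j,B_j). \tag{6.3}
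$$
So Proposition 6.2 gives (6.2) for $j\le j_1$.

For $j>j_1$, we have $R_j=\sum_k\beta_{j,k}^2$ and $A_j=\theta^22^{aj}(\ln n)/n\ge\theta^2\ln2$. If $q=2$, then (3.2) gives $R_j=B_j\le M^2\le CA_j$. If $q=p<2$, then (3.2) and $s\ge1/p$ give $|\beta_{j,k}|\le M2^{-j/2}\le C\lambda_j$. Hence $\beta_{j,k}^2\le C\min(\beta_{j,k}^2,\lambda_j^2)$, and (6.3) applies. This proves (6.2).

It remains to sum over $j$. Put
$$
N=(n/\ln n)^{1/(2s+a)},\qquad\gamma=q(s+a/2)-a.
$$
The desired rate is $N^{-2s}$, and the assumptions on $s$ give $\gamma>0$. Substituting $\lambda_j=\theta2^{\nu j}N^{-(s+a/2)}$ and using (3.2), we find
$$
A_j=\theta^2N^{-2s}(2^j/N)^a,\qquad B_j\le\theta^{2-q}M^qN^{-2s}(2^j/N)^{-\gamma}.
$$
Summing two geometric series gives
$$
\sum_{j\ge j_*}\min(A_j,B_j)\le CN^{-2s}\Big(\sum_{2^j\le N}(2^j/N)^a+\sum_{2^j>N}(2^j/N)^{-\gamma}\Big)\le CN^{-2s}.
$$
Also, $2^{aj_1}\le n$ implies $\sum_{j=j_*}^{j_1}A_j\le2\theta^2\ln n$.

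Finally, by Proposition 6.1, each $\widehat\alpha_{j_*,k}$ is unbiased with variance at most $\theta^22^{2\nu j_*}/n$. Parseval's identity and (6.2) now yield
$$
\mathbb E\int_0^1\big(\widehat f^H_d(x)-f^{(d)}(x)\big)^2dx\le\frac{\theta^22^{aj_*}}n+\sum_{j\ge j_*}R_j\le C\Big(\frac{\ln n}n+N^{-2s}\Big).
$$
Since $N\ge1$, we have $(\ln n)/n=N^{-2s-a}\le N^{-2s}$, and the theorem follows. $\square$
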